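\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Lossless non-minimal states: when the rank condition of data-driven output feedback is compatible with LQG optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many data-driven output-feedback designs apply a static gain to a non-minimal state of past inputs and outputs, pruned until its noise-free data matrix has full row rank. We ask whether this pruning costs performance once noise acts on the loop. Call a state \emph{lossless} if, for every positive definite weight and noise covariance, static gains on it come arbitrarily close to the best LQG cost of any strictly causal controller. For a minimal discrete-time system with $m$ inputs, $p$ outputs, order $n$ and observability indices $\ell_1\le\dots\le\ell_p$, we prove that a lossless state satisfying the rank condition exists if and only if $\ell_{m+1}+\dots+\ell_p<m$. Necessity covers stable linear filters of any dimension. If $m\ge p$, the state matrix is invertible and the output matrix has full row rank, then the state of Alsalti, Lopez and M\"uller is lossless when its samples are selected from newest to oldest. The opposite order is never lossless when $p\ell_p>n$. If $m<p$ and $m\le n$, then for almost every LQG problem a linear input-output recursion needs exactly $n+(p-m)\lceil n/m\rceil$ output samples to approach the optimum, even with arbitrary delays and arbitrarily many past inputs.
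\end{abstract}

\section{Introduction}
The fundamental lemma \cite{Willems05} makes it possible to design controllers for linear time-invariant (LTI) systems directly from measured trajectories. The resulting state-feedback methods commonly require a matrix of input-state data to have full row rank \cite{Persis20}. When only outputs are measured, a window of past inputs and outputs takes the place of the state. For a system of order $n$ and lag $\ell$ with $p$ outputs, the window of length $\ell$ meets the rank condition only if $p\ell=n$, see \cite{Berberich23,Alsalti25}.

Alsalti, Lopez and M\"uller \cite{Alsalti25} removed this restriction. They keep all past inputs and use Gaussian elimination on the data to select $n$ of the $p\ell$ past output samples. Their state has since been used for deterministic optimal control \cite{Alsalti24} and stochastic linear quadratic control \cite{Modares26}. Reduced states also appear in covariance steering \cite{Moustroufis26} and in dynamic controller synthesis \cite{Kristovic26}, and states generated by stable filters are used in \cite{Lin26}.

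The discarded samples are redundant only on noise-free trajectories. In a noisy loop they carry information that a Kalman filter would use. It is therefore natural to ask whether a static gain on a state that satisfies the rank condition can still be optimal, and whether it matters which samples are kept. To our knowledge, neither question has been studied. The closest result is that of Al Makdah \emph{et al.} \cite{AlMakdah22}, who write the LQG controller as a static gain on $mn$ input samples and $pn$ output samples (in their setting, the current output is included). They observe that this window has dependent components and leave its choice open. A full window of $n$ past samples violates the rank condition whenever $p>1$ \cite[Th.~3]{Alsalti25}.

We call a state \emph{lossless} if static gains on it approach the optimal strictly causal LQG cost for all positive definite weights and noise covariances. This note makes three contributions. (i) For every minimal system with $m$ inputs and observability indices $\ell_1\le\dots\le\ell_p$, a lossless state satisfying the rank condition exists if and only if
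\begin{equation}
\ell_{m+1}+\dots+\ell_p<m,\label{eq:crit}
\end{equation}
where the sum is zero for $m\ge p$. If \eqref{eq:crit} fails, every fixed stable linear filter that satisfies the rank condition is strictly suboptimal for almost every LQG problem, and its worst-case cost ratio is infinite. (ii) If $m\ge p$, $A$ is invertible and $\rank C=p$, then the state of \cite{Alsalti25} is lossless at its original dimension, provided the elimination starts from the newest sample. Starting from the oldest is never lossless when $p\ell>n$. (iii) If $m<p$ and $m\le n$, we determine, for almost every LQG problem, the exact number of output samples needed to approach the optimum. It always exceeds the $n$ samples kept in \cite{Alsalti25}.

Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:neg} and~\ref{sec:pos} prove necessity and sufficiency of \eqref{eq:crit}. Sections~\ref{sec:order} and~\ref{sec:tall} contain contributions (ii) and (iii). Section~\ref{sec:ex} gives an example, and Section~\ref{sec:conc} concludes.

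\section{Notation \& Preliminaries}\label{sec:prelim}
We write $\col(\cdot)$ for vertical stacking, $s_{[i,j]}=\col(s_i,\dots,s_j)$, and $y_{i,t}$ for the $i$-th entry of $y_t$. Transfer matrices are real rational functions of the backward shift $\delta$. They are stable if they have no poles in $|\delta|\le1$, and $\|\cdot\|_2$ is the $\mathcal H_2$ norm. The terms ``null set'' and ``almost every'' refer to Lebesgue measure. We consider
\begin{equation}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t,\label{eq:plant}
\end{equation}
with $x_t\in\R^n$, $u_t\in\R^m$, $y_t\in\R^p$, $n\ge1$ and $(A,B,C,D)$ minimal. Let $G=D+\delta C(I-\delta A)^{-1}B$ and $\mathscr O_j=\col(C,CA,\dots,CA^{j-1})$. The observability indices $0\le\ell_1\le\dots\le\ell_p=\ell$ are defined by $\rank\mathscr O_j=\sum_i\min(j,\ell_i)$ for all $j$. They sum to $n$.

\subsection{Regressors and the rank condition}
A \emph{regressor} is a signal $z=\Psi(\delta)\col(u,y)$ generated by an internally stable filter with $\Psi(0)=0$. An example is the non-minimal state of \cite{Alsalti25},
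\begin{equation}
z_t=\col\big(u_{[t-\ell,t-1]},\ \overline\Theta y_{[t-\ell,t-1]}\big),\label{eq:z}
\end{equation}
where $\overline\Theta$ consists of $n$ rows of $I_{p\ell}$ and $\overline\Theta\mathscr O_\ell$ is invertible. Longer windows and projections onto singular vectors are regressors as well.

Let $\col(U_0,Z_0)$ be a matrix whose columns are samples $\col(u_t,z_t)$ from noise-free experiments started at rest. The \emph{rank condition} holds if some such matrix has full row rank. With $\widehat\Psi=\col([I_m\ \ 0],\Psi)$, this is equivalent to
\begin{equation}
\alpha^\top\widehat\Psi\col(I_m,G)\ne0\quad\text{for every real vector }\alpha\ne0.\label{eq:R}
\end{equation}
Indeed, a vector violating \eqref{eq:R} annihilates all such data, and under \eqref{eq:R} the $m$ impulse responses give full row rank. If $\Psi$ is a polynomial of degree $h$, then by \cite{Willems05} condition \eqref{eq:R} is also equivalent to full row rank for any one noise-free experiment whose input is persistently exciting of order $h+n+1$, regardless of the initial state.

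\subsection{Controllers}
A \emph{controller of order $q$} is a triple $c=(A_c,B_c,C_c)$ describing
\[
\eta_{t+1}=A_c\eta_t+B_cy_t,\qquad u_t=C_c\eta_t,\qquad\eta_t\in\R^q.
\]
Its transfer matrix is $H_c=\delta C_c(I-\delta A_c)^{-1}B_c$, whose Taylor coefficients are polynomials in $c$. Every law $u=Kz$ is a controller of some order. A law \emph{reproduces} $c$ if its transfer matrix is $H_c$ and it internally stabilizes \eqref{eq:plant} whenever $c$ does. Define the $\R[\delta]$-modules
\[
\mathcal A=\{g\in\R[\delta]^{1\times(m+p)}:g\col(I_m,G)=0\},\qquad
\mathcal M_c=\{g\in\R[\delta]^{1\times(m+p)}:g\col(H_c,I_p)=0\}.
\]
They consist of the difference equations of the noise-free system and of the controller, respectively. We use the following standard facts \cite{Forney75}, \cite[Ch.~6]{Kailath80}.
\begin{itemize}
\item[(P1)] $\mathcal A$ has a basis of $p$ rows of degrees $\ell_1,\dots,\ell_p$. The module $\mathcal M_c$ has a basis $b_1,\dots,b_m$ of rows of degree at most $q$ such that $\deg\sum_i\gamma_ib_i=\max_i\deg(\gamma_ib_i)$ for all polynomials $\gamma_i$.
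\item[(P2)] If the rows of $[M\ \ {-N}]$ form any basis of $\mathcal M_c$, then $M,N$ are left coprime and $M(0)$ is invertible. The recursion $M(\delta)u=N(\delta)y$ has only deadbeat hidden modes, and so it reproduces $c$.
\item[(P3)] If a polynomial matrix $[M\ \ {-N}]$ has row degrees at most $\kappa_1,\dots,\kappa_m$, with $M(0)$ invertible and $N(0)=0$, then $M^{-1}N$ is the transfer matrix of a controller of any order $q\ge\sum_i\kappa_i$.
\end{itemize}

\subsection{LQG problems}
An \emph{LQG problem} is a pair $\pi=(Q,W)$ of positive definite matrices of sizes $n+m$ and $n+p$. The noise $\col(w_t,v_t)$ is zero-mean, white and Gaussian with covariance $W$. The cost $J_\pi$ of a controller is the steady-state mean of $\col(x_t,u_t)^\top Q\col(x_t,u_t)$ if the loop is internally stable, and $\infty$ otherwise. We recall the classical solution.

\begin{theorem}[see, e.g., {\cite[Ch.~21]{Zhou96}}]\label{th:lqg}
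For every LQG problem there are positive definite $P,\Lambda,\Sigma,\Omega$ and gains $F,L$, with $A+BF$ and $A-LC$ Schur stable, that solve the Riccati equations
\begin{equation}
\begin{aligned}
Q&=\diag(P,0)-[A\ \ B]^\top P[A\ \ B]+[-F\ \ I]^\top\Lambda[-F\ \ I],\\
W&=\diag(\Sigma,0)-\col(A,C)\,\Sigma\col(A,C)^\top+\col(L,I)\,\Omega\col(L,I)^\top.
\end{aligned}\label{eq:ric}
\end{equation}
The least cost $J_\pi^\star$ is attained by $c(F,L)=(A+BF-LC-LDF,\,L,\,F)$. Let $\hat x_{t+1}=A\hat x_t+Bu_t+Le_t$ and $e_t=y_t-C\hat x_t-Du_t$. Every stabilizing controller gives $u-F\hat x=\Upsilon(\delta)e$, where the Youla parameter $\Upsilon$ is stable, vanishes at $\delta=0$, and depends on $\pi$ only through $(F,L)$. Its cost is
\begin{equation}
J_\pi=J_\pi^\star+\|\Lambda^{1/2}\Upsilon\Omega^{1/2}\|_2^2.\label{eq:gap}
\end{equation}
\end{theorem}

Let $H^\star_\pi$ be the transfer matrix of $c(F,L)$. For a set $\mathcal K$ of controllers, let $J_\pi(\mathcal K)$ be the infimum of the cost over $\mathcal K$. We call $\mathcal K$ \emph{lossless} if $J_\pi(\mathcal K)=J^\star_\pi$ for every $\pi$. For a regressor $z$, both $J_\pi(z)$ and losslessness refer to the set of all laws $u=Kz$. Thus the gain may depend on $\pi$, while the regressor may depend only on the system.

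The next two lemmas translate statements about transfer matrices into statements about costs.

\begin{lemma}\label{lem:cost}
Let $\mathcal K$ be any set of controllers.
\begin{itemize}
\item[(i)] If $J_\pi(\mathcal K)=J^\star_\pi$, then the transfer matrices of some sequence in $\mathcal K$ are analytic on a common disc around $\delta=0$ and converge uniformly there to $H_\pi^\star$.
\item[(ii)] If $\mathcal K$ is not lossless, then $\sup_\pi J_\pi(\mathcal K)/J_\pi^\star=\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The closed-loop maps from $e$ to $\hat x$, $u$ and $y$ are
\begin{equation}
\mathsf X=\delta\big(I-\delta(A+BF)\big)^{-1}(L+B\Upsilon),\qquad\mathsf U=F\mathsf X+\Upsilon,\qquad\mathsf Y=I+C\mathsf X+D\mathsf U,\label{eq:maps}
\end{equation}
and the controller has transfer matrix $\mathsf U\mathsf Y^{-1}$. Along a minimizing sequence, \eqref{eq:gap} gives $\|\Upsilon\|_2\to0$, so $\Upsilon\to0$ uniformly on $|\delta|\le1/2$. Since $\mathsf Y(0)=I$, the claim holds on a smaller disc for a tail of the sequence.

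(ii) Take a problem with $J_\pi(\mathcal K)>J_\pi^\star$, and let $F,L$ be its gains. By \eqref{eq:gap}, there is $\beta>0$ with $\|\Upsilon\|_2^2\ge\beta$ for all stabilizing members of $\mathcal K$. Put
\[
Q_\epsilon=[-F\ \ I]^\top[-F\ \ I]+\epsilon I,\qquad W_\epsilon=\col(L,I)\col(L,I)^\top+\epsilon I.
\]
For $\epsilon=0$ we have $w=Lv$. Then $x=\hat x$ and $e=v$ in steady state, and the cost equals $\|\Upsilon\|_2^2$. The cost of a fixed stabilizing controller is bilinear and monotone in $(Q,W)$. Hence for $\epsilon>0$ every member of $\mathcal K$ costs at least $\beta$, whereas $c(F,L)$ costs $O(\epsilon)$.
\end{proof}

The first step of the next proof is a local form of the known observer-based realization of full-order controllers \cite{Alazard99}.

\begin{lemma}\label{lem:ae}
Let $\mathcal Z$ be a null set of controllers of order $n$. For almost every LQG problem, some controller similar to $c(F,L)$ lies outside $\mathcal Z$. If $A$ is invertible, $\rank B=m$ and $\rank C=p$, the same holds for almost every problem without cross terms, i.e., with block diagonal $Q$ and $W$.
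\end{lemma}
\begin{proof}
With $A_c=A+BF-LC-LDF$, consider the map $(T,F,L)\mapsto(TA_cT^{-1},TL,FT^{-1})$ between manifolds of equal dimension. A direction $(X,\dot F,\dot L)$ in the kernel of its derivative at $T=I$ satisfies $\dot L=-XL$, $\dot F=FX$ and
\[
0=XA_c-A_cX+(B-LD)\dot F-\dot L(C+DF)=X(A+BF)-(A-LC)X.
\]
The map is therefore a local diffeomorphism whenever $A+BF$ and $A-LC$ have disjoint spectra, at $T=I$ and by similarity at every $T$. The spectra are disjoint for almost all $(F,L)$, since pole placement shows that the resultant of the two characteristic polynomials is not identically zero. So the preimage of $\mathcal Z$ is null. By Fubini's theorem, the pairs $(F,L)$ whose entire similarity class lies in $\mathcal Z$ form a null set. Finally, \eqref{eq:ric} defines a polynomial map $(P,\Lambda,F,\Sigma,\Omega,L)\mapsto(Q,W)$ between spaces of equal dimension, and such a map sends null sets to null sets.

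Without cross terms, $F=-\Lambda^{-1}B^\top PA$ and $L=A\Sigma C^\top\Omega^{-1}$. Then $(Q,W)$ is a smooth function of $(P,\Lambda,\Sigma,\Omega)$, and the dimensions again agree. It remains to show that the rational map $(P,\Lambda,\Sigma,\Omega)\mapsto(F,L)$, defined on symmetric matrices, pulls null sets back to null sets. In coordinates with $B=\col(I,0)$ we have $-FA^{-1}=\Lambda^{-1}[P_{11}\ \ P_{12}]$. Every matrix with distinct real eigenvalues has the form $\Lambda^{-1}P_{11}$, because $X\Delta X^{-1}=(XX^\top)(X^{-\top}\Delta X^{-1})$ for diagonal $\Delta$. Together with the dual argument for $L$, this shows that the image has interior points. By Sard's theorem the derivative is surjective somewhere, hence by rationality almost everywhere, which proves the claim.
\end{proof}

Every statement below about almost every LQG problem is derived from Lemma~\ref{lem:ae}. Under the additional assumptions of that lemma, it therefore also holds for almost every problem without cross terms.

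\section{Limitations imposed by the rank condition}\label{sec:neg}
Define the critical controller order
\begin{equation}
q^\star=\begin{cases}m+\ell_1+\dots+\ell_m,&m\le p,\\ \infty,&m>p.\end{cases}\label{eq:qstar}
\end{equation}
Condition \eqref{eq:crit} says precisely that $n<q^\star$. From order $q^\star$ onwards, the equations of a controller can degenerate into delayed equations of the system itself. A regressor able to express all these controllers must then express an equation of the system, which \eqref{eq:R} forbids. Degenerate compensators are a familiar tool in pole placement \cite{Rosenthal96}; here they yield an obstruction.

\begin{theorem}\label{th:neg}
Let $q\ge q^\star$, and let $z$ be a regressor satisfying the rank condition. There is a proper algebraic set $\mathcal Z$ of controllers of order $q$ such that, for $c\notin\mathcal Z$, the Taylor series of $H_c$ is not a coefficientwise limit of transfer matrices of laws $u=Kz$.
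\end{theorem}
\begin{proof}
Let $\mathcal Z$ be the set of $c$ for which
\begin{equation}
\alpha^\top\widehat\Psi\col(H_c,I_p)=0\quad\text{for some real unit vector }\alpha.\label{eq:dep}
\end{equation}
Place the Taylor coefficients of $\widehat\Psi\col(H_c,I_p)$ side by side. The resulting matrix has finitely many rows and is polynomial in $c$, and \eqref{eq:dep} says that all its maximal minors vanish. Hence $\mathcal Z$ is algebraic.

The transfer matrix $H$ of $u=Kz$ satisfies $[I_m\ \ {-K}]\widehat\Psi\col(H,I_p)=0$. Suppose a sequence of such matrices converges coefficientwise to $H_c$. Normalizing the first row of $[I_m\ \ {-K}]$ and passing to a convergent subsequence gives \eqref{eq:dep}, so $c\in\mathcal Z$.

Suppose for contradiction that $\mathcal Z$ contains every controller of order $q$. Since $q^\star$ is finite, $m\le p$. Let $R$ consist of the $m$ basis rows of $\mathcal A$ of degrees $\ell_1,\dots,\ell_m$, and for $\epsilon>0$ put
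\[
R_\epsilon=\epsilon[I_m\ \ 0]+\delta R=[M_\epsilon\ \ {-N_\epsilon}].
\]
Then $M_\epsilon(0)=\epsilon I$ and $N_\epsilon(0)=0$, and the row degrees sum to $q^\star$. By (P3), $M_\epsilon^{-1}N_\epsilon$ is the transfer matrix of a controller of order $q$. So \eqref{eq:dep} provides a unit vector $\alpha_\epsilon$ such that $\alpha_\epsilon^\top\widehat\Psi$ lies in the row space of $R_\epsilon$ over $\R(\delta)$. All minors of size $m+1$ of $\col(\alpha_\epsilon^\top\widehat\Psi,R_\epsilon)$ therefore vanish identically.

Let $\epsilon\to0$ along a sequence on which $\alpha_\epsilon$ converges to a unit vector $\alpha$. Then $\col(\alpha^\top\widehat\Psi,\delta R)$ has rank at most $m$ over $\R(\delta)$. As $\delta R$ has rank $m$, the row $\alpha^\top\widehat\Psi$ is a rational combination of the rows of $R$. It thus annihilates $\col(I_m,G)$, contradicting \eqref{eq:R}.
\end{proof}

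\begin{corollary}\label{cor:neg}
If \eqref{eq:crit} fails, then every regressor $z$ satisfying the rank condition has $J_\pi(z)>J_\pi^\star$ for almost every LQG problem, and $\sup_\pi J_\pi(z)/J^\star_\pi=\infty$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:neg} with $q=n$. A proper algebraic set is null, so Lemmas~\ref{lem:ae} and~\ref{lem:cost}(i) give the first claim. Lemma~\ref{lem:cost}(ii) gives the second.
\end{proof}

\begin{remark}
The regressor in Corollary~\ref{cor:neg} may have any dimension and may be built with exact knowledge of $(A,B,C,D)$. It is, however, fixed independently of $\pi$, as in \cite{Alsalti25}. This restriction is necessary: the Kalman predictor $\hat x$ for a given $W$ satisfies the rank condition and is optimal for that $W$. Also, noisy data typically have full row rank even when \eqref{eq:R} fails. The condition studied here is that the input alone can produce full rank.
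\end{remark}

\section{A lossless non-minimal state}\label{sec:pos}
We now show that there is no obstruction below $q^\star$. Let $\mathcal P_h$ be the real vector space of polynomial rows $g=[g_u\ \ g_y]$ of degree at most $h$ with $g_y(0)=0$. Its elements are the linear functions of $(u_{[t-h,t]},y_{[t-h,t-1]})$. Such a function vanishes on all noise-free trajectories exactly when its output coefficients lie in the left kernel of $\mathscr O_h$ and its input coefficients cancel the forced response. Hence
\begin{equation}
\dim(\mathcal A\cap\mathcal P_h)=ph-\rank\mathscr O_h=\sum_{i=1}^p\max(0,h-\ell_i).\label{eq:dimA}
\end{equation}
For a controller of order $q$, take $g_u=\sum_{j=0}^hg_j\delta^j$ subject to the $q$ linear equations $\sum_jg_jC_cA_c^{h-j}=0$. Then $g_y=-g_uH_c$ is a polynomial of degree at most $h$ that vanishes at zero. Therefore
\begin{equation}
\dim(\mathcal M_c\cap\mathcal P_h)\ge m(h+1)-q.\label{eq:dimM}
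\end{equation}

Call a real subspace $\mathcal V$ \emph{admissible} if $\mathcal P_0\subseteq\mathcal V\subseteq\mathcal P_h$ for some $h$ and $\mathcal V\cap\mathcal A=\{0\}$. Comparing \eqref{eq:dimA} with \eqref{eq:dimM} will place one equation of each controller in a fixed admissible space. To obtain the other equations, we add long-delayed signals as tags to the samples that would otherwise be redundant. The tags restore full rank in an experiment. In closed loop, the controller can combine them into delayed copies of its own equation, so that they vanish.

\begin{lemma}\label{lem:tag}
For every admissible $\mathcal V$ and every $d\ge0$, there is an admissible $\mathcal V^+\supseteq\mathcal V$ with the following property. For all nonzero $a\in\mathcal V$ and all $b\in\mathcal P_d$, some polynomial $s$ satisfies $b+sa\in\mathcal V^+$.
\end{lemma}
\begin{proof}
Choose $h\ge d$ with $\mathcal V\subseteq\mathcal P_h$, and let $\tau=h+n+1$. Let $\varphi_1,\dots,\varphi_k$ be a basis of the space of linear maps from $\mathcal V$ to $\mathcal P_d$. Define $\mathcal V^+$ as the space of all rows
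\[
g=a_0+\sum_{j=1}^k\big(\varphi_j(a_j)+\delta^{j\tau}a_j\big),\qquad a_0,\dots,a_k\in\mathcal V.
\]
Given $a\ne0$ and $b$, choose real numbers $\beta_j$ with $\sum_j\beta_j\varphi_j(a)=b$. Taking $a_0=0$ and $a_j=\beta_ja$ yields $g=b+sa$ with $s=\sum_j\beta_j\delta^{j\tau}$.

To prove admissibility, let $\widetilde G=\det(I-\delta A)\col(I_m,G)$, a polynomial matrix of degree at most $n$. For $j\ge1$, the part of $g\widetilde G$ with powers in $[j\tau,(j+1)\tau)$ is exactly $\delta^{j\tau}a_j\widetilde G$. If $g\in\mathcal A$, then $a_j\in\mathcal V\cap\mathcal A=\{0\}$ for all $j\ge1$. It follows that $g=a_0\in\mathcal V\cap\mathcal A=\{0\}$.
\end{proof}

\begin{theorem}\label{th:pos}
Let $1\le q<q^\star$. There are $h\ge\ell$ and a regressor $z_t\in\R^{mh+n}$, linear in $(u_{[t-h,t-1]},y_{[t-h,t-1]})$, such that
\begin{itemize}
\item[(i)] $z$ satisfies the rank condition and is a non-minimal state: on noise-free trajectories, it is an invertible linear function of $\col(u_{[t-h,t-1]},x_{t-h})$;
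\item[(ii)] every controller of order $q$ is reproduced by $u=Kz$ for some $K$.
\end{itemize}
\end{theorem}
\begin{proof}
We first find an admissible space that contains a basis of $\mathcal M_c$ for every $c$ of order $q$. If $m=1$, then $q\le\ell_1$, and $\mathcal P_{\ell_1}$ has this property by \eqref{eq:dimA} and (P1).

Let $m\ge2$. If $m\le p$, put $h_0=\ell_m$. At $h=h_0$, the right-hand side of \eqref{eq:dimM} then exceeds that of \eqref{eq:dimA} by $q^\star-q\ge1$. If $m>p$, put $h_0=\max(\ell,q)$; the excess is then $(m-p)h_0+m+n-q\ge1$. Since $\mathcal P_0\cap\mathcal A=\{0\}$, there is a complement $\mathcal V_0$ of $\mathcal A\cap\mathcal P_{h_0}$ in $\mathcal P_{h_0}$ that contains $\mathcal P_0$. It is admissible, and by the dimension count it contains a nonzero $a\in\mathcal M_c$ for every $c$. Apply Lemma~\ref{lem:tag} twice, with $d=q+mh_0(h_0+1)$, to obtain $\mathcal V_1=\mathcal V_0^+$ and $\mathcal V_2=\mathcal V_1^+$. These spaces do not depend on $c$.

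Fix $c$, and write $a=\sum_i\gamma_ib_i$ in the basis from (P1), so that $\deg\gamma_i\le h_0$. Run Euclid's algorithm on the $\gamma_i$. Each step cancels a leading term by replacing $(\gamma_i,b_j)$ with $(\gamma_i-\beta\delta^k\gamma_j,\ b_j+\beta\delta^kb_i)$, where $i\ne j$ and $k\le h_0$. This leaves $\sum_i\gamma_ib_i$ unchanged. After at most $m(h_0+1)$ steps and a renumbering, we have a basis $b_1,\dots,b_m\in\mathcal P_d$ of $\mathcal M_c$ with $a=\gamma_1b_1$. Lemma~\ref{lem:tag} now provides polynomials $s_2,\dots,s_m$, and then $s_1$, such that
\[
\tilde b_i=b_i+s_i\gamma_1b_1\in\mathcal V_1\quad(i\ge2),\qquad\tilde b_1=b_1+s_1\tilde b_2\in\mathcal V_2.
\]
These are elementary row operations over $\R[\delta]$. Hence $\tilde b_1,\dots,\tilde b_m$ is a basis of $\mathcal M_c$ contained in $\mathcal V_2$.

For either value of $m$, choose $h\ge\ell$ so that the admissible space just found lies in $\mathcal P_h$, and enlarge it to a complement $\mathcal V$ of $\mathcal A\cap\mathcal P_h$ in $\mathcal P_h$. By \eqref{eq:dimA}, $\dim\mathcal V=m+mh+n$. Let the $mh+n$ rows of $\Psi$ form a basis of $\{g\in\mathcal V:g(0)=0\}$. The rows of $\widehat\Psi$ then form a basis of $\mathcal V$, which gives \eqref{eq:R}. On noise-free trajectories, $z_t$ is a square matrix times $\col(u_{[t-h,t-1]},x_{t-h})$, and \eqref{eq:R} shows that this matrix has independent rows. This proves (i).

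Finally, let $[M\ \ {-N}]$ be a basis of $\mathcal M_c$ with rows in $\mathcal V$. Then $M(0)^{-1}[M\ \ {-N}]=[I_m\ \ 0]-K\Psi$ for some $K$, and (ii) follows from (P2).
\end{proof}

Taking $q=n$ and combining with Corollary~\ref{cor:neg} gives the main result.

\begin{corollary}\label{cor:main}
System \eqref{eq:plant} has a lossless regressor satisfying the rank condition if and only if $\ell_{m+1}+\dots+\ell_p<m$. In that case, the regressor can be chosen as a finite-window non-minimal state on which every LQG optimum is attained.
\end{corollary}

\begin{remark}
The construction uses only $\mathcal A$, which is determined by sufficiently exciting noise-free data. Theorem~\ref{th:pos} does not involve a cost, so it covers any objective that is met by a strictly causal controller of order below $q^\star$. The window $h$ in the proof is very long, and we make no claim that it is minimal.
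\end{remark}

\section{The order of the Gaussian elimination}\label{sec:order}
For $m\ge p$, the much shorter state \eqref{eq:z} often suffices. In \cite{Alsalti25}, $\overline\Theta$ is found from the input-output Hankel matrix of depth $\ell$ of persistently exciting noise-free data. Its output rows have, modulo its input rows, the same linear dependencies as the rows of $\mathscr O_\ell$. One may therefore scan the output rows and keep each one that is independent of the input rows and of those already kept. We call the result the \emph{forward selection} if the scan runs from top to bottom (oldest sample first), and the \emph{backward selection} if it runs from bottom to top.

The next lemma is in the spirit of overlapping parametrizations \cite{Glover74}, with the prescribed indices placed on the inputs of the controller.

\begin{lemma}\label{lem:shift}
Let $k\le\min(m,p)$, let $\nu_1,\dots,\nu_k$ be positive integers with sum $n$, and put $\nu=\max_i\nu_i$. Almost every controller of order $n$ is reproduced by a law in which $u_t$ is a linear function of $u_{[t-\nu,t-1]}$, the last $\nu_i$ past samples of each output $i\le k$, and the last $\nu$ past samples of each output $i>k$.
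\end{lemma}
\begin{proof}
Let $A_0$ be block diagonal with lower shift blocks of sizes $\nu_1,\dots,\nu_k$. Let the $i$-th column of $B_0\in\R^{n\times k}$ be the first unit vector of block $i$. Let the $i$-th row of $C_0\in\R^{m\times n}$ be the last unit vector of block $i$ for $i\le k$, and zero for $i>k$. Denote the first $k$ columns of $B_c$ by $B_c'$, and consider the linear equations
\begin{equation}
TA_c-A_0T-VC_c=0,\qquad TB_c'=B_0\label{eq:syl}
\end{equation}
in $T\in\R^{n\times n}$ and $V\in\R^{n\times m}$. Write them as $\Gamma(c)\theta=\beta$, where $\theta$ collects the unknowns.

At $(A_c,B_c',C_c)=(A_0,B_0,C_0)$, one solution is $\theta_0=(I,0)$. At this point the equations are also solvable for every right-hand side. Indeed, the second equation prescribes the first column of $T$ in each block. The columns of the first equation then prescribe the remaining columns of $T$ one after another, and its last column in block $i$ is met by choosing the $i$-th column of $V$. Consequently,
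\[
\theta(c)=\theta_0+\Gamma^\top(\Gamma\Gamma^\top)^{-1}(\beta-\Gamma\theta_0)
\]
is a rational solution of \eqref{eq:syl}, with $T=I$ at that point. It is defined and has $T$ invertible outside a proper algebraic set.

For $c$ outside this set, consider the law
\begin{equation}
u_t=C_cT^{-1}\zeta_t,\qquad\zeta_t=\sum_{j=1}^{\nu}A_0^{j-1}\big(Vu_{t-j}+TB_cy_{t-j}\big).\label{eq:law}
\end{equation}
It uses only the stated samples, because $A_0^{\nu_i}$ annihilates the $i$-th column of $B_0$. Since $A_0^\nu=0$, we have $\zeta_{t+1}=A_0\zeta_t+Vu_t+TB_cy_t$. By \eqref{eq:syl}, $\eta=T^{-1}\zeta$ obeys the equations of $c$ for every initial content of the memory. If $c$ is stabilizing, then $x$ and $\eta$ decay in the noise-free loop, and so do the stored samples. Thus \eqref{eq:law} reproduces $c$.
\end{proof}

\begin{theorem}\label{th:order}
\begin{itemize}
\item[(i)] Let $m\ge p$, let $A$ be invertible and let $\rank C=p$. Then the state \eqref{eq:z} with the backward selection is lossless, and the optimum is attained for almost every LQG problem.
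\item[(ii)] For any system \eqref{eq:plant}, every linear finite-window law that does not use $y_{i,t-1}$ satisfies
\begin{equation}
J_\pi-J_\pi^\star\ge\frac{g_i^\top\Lambda g_i}{(\Omega^{-1})_{ii}},\label{eq:bound}
\end{equation}
where $g_i$ is the $i$-th column of $FL$. The bound is positive for almost every LQG problem. If $p\ell>n$, the forward selection omits an entry of $y_{t-1}$ and is therefore not lossless.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The sample $y_{i,t-j}$ corresponds to the row $C_iA^{\ell-j}$ of $\mathscr O_\ell$, where $C_i$ is the $i$-th row of $C$. Suppose this row depends on rows scanned earlier, and $j<\ell$. Multiplying the relation by $A^{-1}$ shows that $C_iA^{\ell-j-1}$ also depends on rows scanned before it. So the selection consists of the last $\nu_i\le\ell$ past samples of each output $i$, with $\sum_i\nu_i=n$. Every $\nu_i$ is positive because $\rank CA^{\ell-1}=p$.

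By Lemma~\ref{lem:shift} with $k=p$, almost every controller of order $n$ is reproduced by some $u=Kz$. Lemma~\ref{lem:ae} gives attainment for almost every $\pi$. For arbitrary $\pi$, the reproduced controllers accumulate at $c(F,L)$. Stability is an open property and the cost is continuous at stabilizing controllers, so $J_\pi(z)=J_\pi^\star$.

(ii) We may assume that the law is stabilizing. By \eqref{eq:maps}, the coefficient of $\delta$ in its transfer matrix is $FL+\Upsilon_1$, where $\Upsilon_1$ is the coefficient of $\delta$ in $\Upsilon$. Its $i$-th column vanishes. Hence $-\Lambda^{1/2}g_i$ is the product of $\Lambda^{1/2}\Upsilon_1\Omega^{1/2}$ and the $i$-th column of $\Omega^{-1/2}$. The Cauchy--Schwarz inequality and \eqref{eq:gap} give \eqref{eq:bound}. Controllers for which $C_cB_c$ has a zero column form a null set, so Lemma~\ref{lem:ae} gives $g_i\ne0$ for almost every $\pi$.

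The forward selection keeps $\rank\mathscr O_\ell-\rank\mathscr O_{\ell-1}$ entries of $y_{t-1}$. This is the number of indices $\ell_i$ equal to $\ell$, which is less than $p$ when $p\ell>n$.
\end{proof}

Part (i) shows that discarding $p\ell-n$ noisy samples need not discard the information that the optimal controller uses. Each output entered the control law when it was new, and the stored inputs carry its effect forward. The gain follows from a controller realization by solving the linear equations \eqref{eq:syl}.

\section{Handling more outputs than inputs}\label{sec:tall}
For $m<p$, we now drop the rank condition and ask how many output samples are needed. Let $\mathcal K_r$ be the set of all laws
\[
M(\delta)u=N(\delta)y,\qquad M(0)=I,\quad N(0)=0,
\]
with polynomial $M,N$ of arbitrary degrees, in which at most $r$ of the scalar samples $y_{i,t-j}$ appear. In $J_\pi(\mathcal K_r)$, both the window length and the samples may be adapted to $\pi$.

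For a finite set $S\subset\{1,\dots,p\}\times\mathbb Z_{\ge0}$, let $\R^S$ be the space of rows $f\in\R[\delta]^{1\times p}$ whose $i$-th entry contains $\delta^j$ only if $(i,j)\in S$. For $\mathcal I\subseteq\{1,\dots,p\}$, let $S_{\mathcal I}=\{(i,j)\in S:i\in\mathcal I\}$, and let $f_{\mathcal I}$ collect the entries of $f$ indexed by $\mathcal I$. Let $\mu_c(S)$ be the dimension of the space of $f\in\R^S$ for which all minors of size $m+1$ of $\col(f,H_c)$ vanish identically.

\begin{lemma}\label{lem:sparse}
Let $m<p$ and $m\le n$. For almost every controller $c$ of order $n$,
\begin{equation}
\mu_c(S)\le\max\big(0,\ |S_{\mathcal I}|-(n-m)\big)\label{eq:mu}
\end{equation}
holds for all finite $S$ and all $\mathcal I$ with $|\mathcal I|=m$.
\end{lemma}
\begin{proof}
There are countably many pairs $(S,\mathcal I)$. For each pair, $\mu_c(S)$ is the nullity of a linear system whose coefficients are polynomial in $c$, so \eqref{eq:mu} fails on an algebraic set. It suffices to find one $c$ outside that set. Assume without loss of generality that $\mathcal I=\{1,\dots,m\}$.

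Choose distinct nonzero reals $\lambda_j$ and nonzero vectors $\xi_j\in\R^m$, $j=1,\dots,n-m$, such that the rows $f_{\mathcal I}$ supported in $S_{\mathcal I}$ with
\begin{equation}
f_{\mathcal I}(\lambda_j)\xi_j=0\quad\text{for all }j\label{eq:interp}
\end{equation}
form a space whose dimension is the right-hand side of \eqref{eq:mu}. This can be done one condition at a time, since a nonzero polynomial row vanishes at only finitely many points.

Define $\Pi_0=I_m$ and $\Pi_j=(I-\delta E_j/\lambda_j)\Pi_{j-1}$, where $E_j$ is the orthogonal projector onto the line spanned by $\Pi_{j-1}(\lambda_j)\xi_j$. This vector is nonzero because $\det\Pi_{j-1}=\prod_{i<j}(1-\delta/\lambda_i)$. The product $\Pi=\Pi_{n-m}$ satisfies $\Pi(\lambda_j)\xi_j=0$ and $\rank\Pi(\lambda_j)=m-1$ for all $j$.

The matrix $\delta\Pi$ is a cascade of $\delta I_m$ and $n-m$ first-order systems. It has a realization $(A_c,B_c',C_c)$ of order $n$ with $A_c$ nilpotent. Since $C_cB_c'=\Pi(0)=I$, the matrix $C_c$ has full row rank. Let $\omega_j^\top$ span the left kernel of $\Pi(\lambda_j)$. We can then choose $b\in\R^n$ with $\omega_j^\top C_c(I-\lambda_jA_c)^{-1}b\ne0$ for all $j$. Put $B_c=[B_c'\ \ b\ \ 0]$, so that $H_c(\lambda_j)$ has rank $m$.

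Let $f$ belong to the space defining $\mu_c(S)$. Then $f(\lambda_j)$ lies in the row space of $H_c(\lambda_j)$, which gives \eqref{eq:interp}. Moreover, $f=\phi H_c$ for a rational row $\phi$, so $f_{\mathcal I}=\delta\phi\Pi$ determines $f$. This proves \eqref{eq:mu} for this $c$.
\end{proof}

Lemma~\ref{lem:sparse} concerns exact representations. The next theorem must also exclude approximations with unbounded gains and delays.

\begin{theorem}\label{th:count}
Let $m<p$ and $m\le n$, and put
\[
r^\star=n+(p-m)\lceil n/m\rceil.
\]
For every minimal system \eqref{eq:plant}, the set $\mathcal K_{r^\star}$ is lossless. For almost every LQG problem, the optimum is attained in $\mathcal K_{r^\star}$, whereas $J_\pi(\mathcal K_{r^\star-1})>J_\pi^\star$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:shift} with $k=m$ and $\nu_i\in\{\lfloor n/m\rfloor,\lceil n/m\rceil\}$. The resulting law uses at most $r^\star$ output samples. Losslessness and attainment follow as in Theorem~\ref{th:order}(i).

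By Lemma~\ref{lem:ae}, for almost every $\pi$ the matrix $H_\pi^\star$ has a realization $c$ that satisfies Lemma~\ref{lem:sparse} and for which the first $m$ columns of $C_cB_c$ are independent. Fix such a problem and suppose that $J_\pi(\mathcal K_r)=J_\pi^\star$. We show that $r\ge r^\star$.

By Lemma~\ref{lem:cost}(i), there are laws in $\mathcal K_r$ with $H_k=M_k^{-1}N_k\to H_c$ uniformly near $\delta=0$. Write $H_k=\delta[H_k'\ \ H_k'']$ and $H_c=\delta[H'\ \ H'']$, where the first blocks are square. As $H'(0)$ is invertible, there is $\rho>0$ such that, for large $k$, the matrices
\[
Y_k=\col\big((H_k')^{-1}H_k'',\,-I_{p-m}\big)
\]
are analytic on $|\delta|\le2\rho$ and converge uniformly there to $Y=\col((H')^{-1}H'',-I_{p-m})$. The matrix $N_k$ has rank $m$ and satisfies $N_kY_k=0$. Also, $\mu_c(S)$ is the dimension of $\{f\in\R^S:fY=0\}$. Substituting $\rho\delta$ for $\delta$ preserves these facts and all supports, so we may take $\rho=1$. By Cauchy's estimate, the $j$-th Taylor coefficient of $Y_k$ is then $O(2^{-j})$, uniformly in $k$.

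Let $S_k$ be the set of pairs $(i,j)$ for which $y_{i,t-j}$ appears in the $k$-th law, and enumerate its elements. Pass to a subsequence on which $|S_k|$ and the output index of each element are constant, and each difference of two delays is either constant or tends to $\pm\infty$. Then $S_k$ is the disjoint union of fixed sets $S^1,\dots,S^s$, delayed by amounts $\tau_k^1,\dots,\tau_k^s$ with $|\tau_k^a-\tau_k^b|\to\infty$ for $a\ne b$. Identify $\R^{S_k}$ with $\bigoplus_a\R^{S^a}$. The rows of $N_k$ span an $m$-dimensional real subspace of this fixed space. Along a further subsequence, orthonormal bases of these subspaces converge to $m$ orthonormal vectors.

Let $f_k=\sum_a\delta^{\tau_k^a}f_k^a$ be one of the basis vectors, with $f_k^a\to f^a$. Write $[\cdot]_j$ for the coefficient of $\delta^j$. For fixed $a$ and $j$, the identity $f_kY_k=0$ gives
\[
[f_k^aY_k]_j+\sum_{b\ne a}[f_k^bY_k]_{j+\tau_k^a-\tau_k^b}=0.
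\]
Each index in the sum tends to $-\infty$, in which case the term is eventually zero, or to $+\infty$, in which case the term tends to zero by the uniform decay. Hence $f^aY=0$ for every $a$. Since the $m$ limit vectors are independent, $\sum_a\mu_c(S^a)\ge m$.

Let $|\mathcal I|=m$. Whenever $\mu_c(S^a)\ge1$, inequality \eqref{eq:mu} gives $|S^a_{\mathcal I}|\ge\mu_c(S^a)+n-m$. Summing over these $a$ shows that $S_k$ contains at least $n$ samples of the outputs in $\mathcal I$. Order the numbers of samples per output as $r_1\le\dots\le r_p$. Then $r_1+\dots+r_m\ge n$, so $r_m\ge\lceil n/m\rceil$, and
\[
r\ge r_1+\dots+r_p\ge n+(p-m)\lceil n/m\rceil.\qedhere
\]
\end{proof}

Every law based on \eqref{eq:z}, or on its version with a longer window \cite[Rem.~3]{Alsalti25}, belongs to $\mathcal K_n$. For $m<p$, we thus have $J_\pi(\mathcal K_n)>J^\star_\pi$ for almost every $\pi$: no tuning of the selection or the window closes the gap. For $m\le n$ this is Theorem~\ref{th:count}. For $n<m$ some entry of $y_{t-1}$ is omitted, and \eqref{eq:bound} applies.

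\begin{remark}
The polynomial rows in the row space of a generic $H_c$ form a real convolutional code of rate $m/p$ and degree $n-m$. The number $r^\star$ matches the Singleton-type bound on the $m$-th generalized weight of such a code, and Lemma~\ref{lem:sparse} is akin to the existence of maximum distance separable codes; see \cite{Rosenthal99,Gorla22}. Theorem~\ref{th:count} shows that this number also governs the infimum of the LQG cost, for every system and over all delays.
\end{remark}

\section{Example}\label{sec:ex}
Consider the system used in \cite[Sec.~VI]{Alsalti25}, with $D=0$ and
\[
A=\begin{bmatrix}-0.5&1.4&0.4\\-0.9&0.3&-1.5\\1.1&1&-0.4\end{bmatrix},\qquad
B=\begin{bmatrix}0.1&-0.3\\-0.1&-0.7\\0.7&-1\end{bmatrix},\qquad
C=\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix}.
\]
Here $m=p=2$, $(\ell_1,\ell_2)=(1,2)$ and $\det A=-3.996$. The first three rows of $\mathscr O_2$ have determinant $0.4$, and the last three have determinant $-1.11$. The forward selection is therefore $\overline\Theta=[I_3\ \ 0]$, which is the one used for stabilization in \cite{Alsalti25}. It discards $y_{2,t-1}$. By Theorem~\ref{th:order}(ii) and Lemma~\ref{lem:cost}(ii), it is strictly suboptimal for almost every LQG problem, and its cost ratio is unbounded. The backward selection $\overline\Theta=[0\ \ I_3]$ discards $y_{1,t-2}$ instead. It gives a state of the same dimension, seven, which is lossless.

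Next, add a third sensor, so that $C=I_3$. The indices become $(1,1,1)$ and $p\ell=n$, so $\col(u_{t-1},y_{t-1})$ satisfies the rank condition without any pruning. Since $r^\star=5$, neither this state nor any other selection of three output samples is lossless. Nevertheless $\ell_3=1<m$, so Theorem~\ref{th:pos} provides a lossless state that satisfies the rank condition.

Finally, keep the original two sensors and remove the second actuator. The system remains controllable, with a controllability determinant of about $-1.414$. Now $\ell_2=2\ge m=1$, so no regressor satisfying the rank condition is lossless. For almost every LQG problem, $r^\star=6$ output samples are needed.

\section{Discussion and Conclusions}\label{sec:conc}
We have shown that the rank condition of data-driven output feedback is compatible with LQG optimality, for all weights and noise covariances at once, exactly when $\ell_{m+1}+\dots+\ell_p<m$. For $m\ge p$, invertible $A$ and $\rank C=p$, it is enough to run the elimination of \cite{Alsalti25} from the newest sample backwards. When the inequality fails, as it does for every system with one input and several outputs, optimality generally requires feeding back signals that are redundant on noise-free data, adapting the regressor to the problem, or using a dynamic controller on top of it.

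These results describe what a class of controllers can achieve. They do not assert that a particular data-based semidefinite program returns the optimal gain, and they concern strictly causal controllers. Two questions remain open. The first is the shortest window for a lossless state when $m<p$ and \eqref{eq:crit} holds. The second is how to compute the gain in \eqref{eq:law} directly from noisy data, with finite-sample guarantees.

\begin{thebibliography}{99}
\bibitem{Willems05} J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De Moor, ``A note on persistency of excitation,'' \emph{Syst. Control Lett.}, vol.~54, no.~4, pp.~325--329, 2005.
\bibitem{Persis20} C.~De Persis and P.~Tesi, ``Formulas for data-driven control: Stabilization, optimality, and robustness,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~3, pp.~909--924, 2020.
\bibitem{Berberich23} J.~Berberich, C.~W. Scherer, and F.~Allg\"ower, ``Combining prior knowledge and data for robust controller design,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~8, pp.~4618--4633, 2023.
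\bibitem{Alsalti25} M.~Alsalti, V.~G. Lopez, and M.~A. M\"uller, ``Notes on data-driven output-feedback control of linear MIMO systems,'' \emph{IEEE Trans. Autom. Control}, 2025.
\bibitem{Alsalti24} M.~Alsalti, V.~G. Lopez, and M.~A. M\"uller, ``An efficient data-based off-policy Q-learning algorithm for optimal output feedback control of linear systems,'' in \emph{Proc. 6th Learning for Dynamics \& Control Conf.}, PMLR vol.~242, pp.~312--323, 2024.
\bibitem{Modares26} A.~Modares, T.~Charalambous, and H.~Modares, ``Data-driven stochastic LQR control with probabilistic guarantees and uncertainty refinement,'' arXiv:2611.05533, 2026.
\bibitem{Moustroufis26} D.~Moustroufis and P.~Tsiotras, ``Data-driven covariance steering with output feedback,'' arXiv:2604.01547, 2026.
\bibitem{Kristovic26} P.~Kristovi\'c, A.~Joki\'c, and M.~Lazar, ``Dynamic output-feedback controller synthesis for dissipativity and $H_2$ performance from noisy input-output data,'' arXiv:2605.26751, 2026.
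\bibitem{Lin26} H.~Lin and J.~Huang, ``Data-driven output feedback based analysis and control for unknown discrete-time linear system,'' arXiv:2608.18452, 2026.
\bibitem{AlMakdah22} A.~A. Al Makdah, V.~Krishnan, V.~Katewa, and F.~Pasqualetti, ``Behavioral feedback for optimal LQG control,'' arXiv:2204.00702, 2022.
\bibitem{Forney75} G.~D. Forney, Jr., ``Minimal bases of rational vector spaces, with applications to multivariable linear systems,'' \emph{SIAM J. Control}, vol.~13, no.~3, pp.~493--520, 1975.
\bibitem{Kailath80} T.~Kailath, \emph{Linear Systems}. Prentice-Hall, 1980.
\bibitem{Zhou96} K.~Zhou, J.~C. Doyle, and K.~Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.
\bibitem{Alazard99} D.~Alazard and P.~Apkarian, ``Exact observer-based structures for arbitrary compensators,'' \emph{Int. J. Robust Nonlinear Control}, vol.~9, pp.~101--118, 1999.
\bibitem{Rosenthal96} J.~Rosenthal and X.~A. Wang, ``Output feedback pole placement with dynamic compensators,'' \emph{IEEE Trans. Autom. Control}, vol.~41, no.~6, pp.~830--843, 1996.
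\bibitem{Glover74} K.~Glover and J.~C. Willems, ``Parametrizations of linear dynamical systems: Canonical forms and identifiability,'' \emph{IEEE Trans. Autom. Control}, vol.~19, no.~6, pp.~640--646, 1974.
\bibitem{Rosenthal99} J.~Rosenthal and R.~Smarandache, ``Maximum distance separable convolutional codes,'' \emph{Appl. Algebra Engrg. Comm. Comput.}, vol.~10, no.~1, pp.~15--32, 1999.
\bibitem{Gorla22} E.~Gorla and F.~Salizzoni, ``Generalized weights of convolutional codes,'' arXiv:2207.12170, 2022.
\end{thebibliography}
\end{document}
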